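# Sharp Widths for Tracking Memorization in Two-Layer ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The speed at which a trained network fits a new set of random labels can be read off its tangent kernel, provided the network is wide enough. For $n$ samples, initialization scale $\kappa$ and accuracy $\epsilon$, Forouzesh, Sedghi and Thiran proved this at width $n^9/(\kappa^2\epsilon^2)$. Even for a single training phase, the best earlier exponent of $n$ that we know of is $6$. We prove that width $\kappa^{-2}(n^2/\epsilon^2+n^{5/2}/\epsilon)$ suffices for arbitrary inputs and labels, at all times, up to logarithms and powers of the least kernel eigenvalue. We also construct datasets showing that both terms are needed. In particular, the exponent $5/2$ is optimal.

## 1 Introduction

One way to probe memorization is to train a network on its dataset, replace the labels by random ones, and record how quickly it fits them. Forouzesh et al. (2022) base their susceptibility metric on this experiment. Their main theorem gives the residual in the second phase, within $\epsilon$, in terms of the spectrum of a Gram matrix with least eigenvalue $\lambda_0$. It needs width of order $n^9/\kappa^2$.

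Our aim is to find how much width this description really needs. Earlier proofs count the activations that flip during training and charge each flip its worst-case effect. We show that most of this effect cancels. Reflecting a neuron across the hyperplane orthogonal to an input, and reversing its output sign, reverses its flip on that input to first order. A Fourier argument controls the remainder.

This paper makes three contributions:

- We reduce the width to $\tilde O\big(\kappa^{-2}(n^2\lambda_0^{-4}\epsilon^{-2}+n^{5/2}\lambda_0^{-5}\epsilon^{-1})\big)$, while allowing a larger step size and a larger initialization (Theorem 1).
- We show that the first term is sharp jointly in $n,\lambda_0,\kappa,\epsilon$ as $\epsilon\to0$ (Theorem 2a).
- We show that the exponent $5/2$ cannot be lowered, whatever fixed power of $1/\lambda_0$ is paid (Theorem 2b).

**Related work.** The closest results are below. The first two treat a single training phase.

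| | Width | Step size |
|---|---|---|
| Arora et al. (2019) | $n^7/(\lambda_0^4\kappa^2\epsilon^2\delta^4)$ | $\lambda_0/n^2$ |
| Song and Yang (2019), fixed $\epsilon$ | $\tilde O(n^6/(\lambda_0^4\kappa^2))$ | $\lambda_0/n^2$ |
| Forouzesh et al. (2022) | $n^9/(\lambda_0^6\kappa^2\epsilon^2\delta^4)$ | $\lambda_0/n^2$ |
| Theorem 1 | Equation (1) | $1/\lambda_{\max}(H^\infty)\ge 2/n$ |

Up to logarithms, our width is smaller than all three for every value of $\lambda_0$. Appendix A discusses other work and the sources of our tools.

## 2 Moderately Wide Networks Follow Their Kernel

We use the model of Forouzesh et al. (2022). The inputs $x_1,\dots,x_n\in\mathbb R^d$ are unit vectors, and
$$f_W(x)=\frac1{\sqrt m}\sum_{r=1}^m a_r\sigma(w_r^Tx),\qquad \sigma(z)=\max\{z,0\}.$$
The signs $a_r$ are uniform and frozen, and $w_r(0)\sim\mathcal N(0,\kappa^2I)$. All of these are independent.

Let $f(t)\in\mathbb R^n$ be the outputs on the inputs after $t$ steps. Step $t$ is a gradient step of size $\eta$ on $\frac12\|f_W-y(t)\|^2$, with $\sigma'(0)=1$. The labels are $y(t)=y$ for $t<k$ and $y(t)=\tilde y$ for $t\ge k$.

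**Proposition 1 (Informal).** Up to logarithms and powers of $\lambda_0$, the worst-case distance between $f(t)$ and its kernel prediction is
$$\frac{n}{\kappa\sqrt m}+\frac{n^{5/2}}{\kappa^2m},$$
as long as this quantity is at most one.

The two terms have different causes. The first comes from the change in a neuron's velocity each time it crosses a hyperplane $x_i^\perp$. The second appears when the labels concentrate the gradient on about a $1/n$ fraction of the neurons. Section 3 gives the formal statements.

## 3 Convergence Analysis

The Gram matrix is
$$H^\infty_{ij}=\mathbb E_{w\sim\mathcal N(0,I)}\big[x_i^Tx_j\,\mathbb I\{w^Tx_i\ge0,\ w^Tx_j\ge0\}\big].$$
It has orthonormal eigenvectors $v_i$ and eigenvalues $\lambda_i$, and we assume $\lambda_0=\min_i\lambda_i>0$. The kernel prediction is
$$\bar f(0)=f(0),\qquad \bar f(t+1)=\bar f(t)+\eta H^\infty\big(y(t)-\bar f(t)\big).$$

**Theorem 1.** There is an absolute constant $C_0$ with the following property. Let $\epsilon,\delta,\kappa\in(0,1]$, $0<\eta\le1/\|H^\infty\|$ and $L=\log(4n/(\lambda_0\delta))$. Suppose that
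$$m\ \ge\ \frac{L^{C_0}}{\kappa^2}\,\min\left\{\frac{n^2}{\lambda_0^4\epsilon^2}+\frac{n^{5/2}}{\lambda_0^5\epsilon},\ \ \frac{n^3}{\lambda_0^4\epsilon^2}\right\}.\tag{1}$$
Then, with probability at least $1-\delta$, simultaneously for all $y,\tilde y$ of norm at most $\sqrt n$ and all $k,\tilde k\ge0$,
$$\|f(k+\tilde k)-\bar f(k+\tilde k)\|\le\epsilon/2.\tag{2}$$
If also $\kappa\le\epsilon/(4\sqrt{n\log(5/\delta)})$, then on the same event
$$\|f(k+\tilde k)-\tilde y\|=\sqrt{\sum_{i=1}^n\big[v_i^Ty-v_i^T\tilde y-(1-\eta\lambda_i)^kv_i^Ty\big]^2(1-\eta\lambda_i)^{2\tilde k}}\ \pm\epsilon.\tag{3}$$

See Appendix D for the proof.

Equation (3) is the conclusion of Theorem 1 of Forouzesh et al. With the largest $\kappa$ that each theorem allows for (3), the total dependence on $n$ falls from $n^{12}$ to $n^{7/2}$. Equation (2) controls the whole output vector, and at $\kappa=1$ it needs only $n^{5/2}$.

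All the width conditions above are lower bounds on $m\kappa^2$. To test them, fix the data, take $\tilde y=y$, and let $m\to\infty$ with $m\kappa^2=s^{-2}$ fixed. Each $f(t)$ then converges in probability to a deterministic vector. Define
$$\operatorname{gap}(s)=\sup_t\ \lim_{m\to\infty}\Big|\,\|f(t)-y\|-\|(I-\eta H^\infty)^ty\|\,\Big|.$$
If $\operatorname{gap}(s)>\epsilon$, then (3) fails at $m\kappa^2=s^{-2}$ with probability tending to one as $\kappa\to0$.

**Theorem 2.** The following hold for every step size $0<\eta\le1/\|H^\infty\|$.

(a) There are absolute constants $c,n_0>0$ such that, for every even $n\ge n_0$ and every $\lambda_0\in(0,1/8]$, some dataset with least eigenvalue $\lambda_0$ and labels $\pm1$ has $\operatorname{gap}(s)\ge cns/\lambda_0^2$ for all sufficiently small $s$.

(b) For every $\omega>0$ there are datasets of arbitrarily large size $n$, with $\lambda_0\ge n^{-\omega}$ and labels in $[-1,1]$, with the following property. For every $\epsilon\in[n^{-1/2},1]$, we have $\operatorname{gap}(s)>\epsilon$ for some $s$ with $s^{-2}\ge n^{5/2-\omega}/\epsilon$.

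See Appendix E for the proof. Apart from powers of $\lambda_0$, the range of $\epsilon$ in (b) is exactly the range where the term $n^{5/2}/\epsilon$ dominates.

## 4 Conclusion

We have lowered the exponent of $n$ in the two-phase tracking theorem from $9$ to $5/2$ and shown that it can go no lower. The lower bounds use small initializations, high-dimensional inputs and worst-case labels, so random labels may permit less width. We have not shown that the factor $\lambda_0^{-5}$ in the second term is sharp.

## A Additional Related Work

**Convergence.** Munteanu et al. (2022) prove convergence at width $\tilde O(n^2/\lambda_0^2)$ with a paired initialization and a different scaling. Marreddy and Liu (2026) sharpen convergence bounds using label alignment. Zhu (2026) gives a machine-checked convergence theorem for smooth activations. These works concern the decay of the loss, whereas we ask for the width at which the whole trajectory is predicted within $\epsilon$.

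**Lazy training.** The quantity $\kappa\sqrt m$ plays the role of the scale parameter of Chizat et al. (2019). Boix-Adserà and Littwin (2023) give tight linearization bounds for models with Lipschitz derivative, which excludes ReLU.

**Tools.** Confining flips to thin strips follows Du et al. (2019). Matrix Chernoff bounds for the initial kernel appear in Oymak and Soltanolkotabi (2019) and Song and Yang (2019). Sign symmetry is used to cancel terms of the network output by Bai and Lee (2020) and Munteanu et al. (2022). Lemma 1 is an inequality of large-sieve type (Montgomery, 1978). The limit in Theorem 2 is a mean-field limit as in Mei et al. (2018).

## B Theoretical Preliminaries

Write $H=H^\infty$ and $\lambda=\lambda_0\le1/2$. The letters $C,c$ denote positive absolute constants, and $X\lesssim Y$ means $X\le L^CY$. Euclidean norms are $|\cdot|$ on $\mathbb R^d$ and $\|\cdot\|$ on $\mathbb R^n$. The coordinatewise absolute value is $\operatorname{abs}(\cdot)$. Put
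$$\|\alpha\|_H^2=\alpha^TH\alpha,\qquad \|\Xi\|_*=\|H^{-1/2}\Xi H^{-1/2}\|,\qquad \Lambda=8\sqrt L/\lambda.$$
Let $G(w)$ be the $d\times n$ matrix with columns $x_i\mathbb I\{w^Tx_i\ge0\}$, and let
$$N_\alpha(u,r)=\sum_j|\alpha_j|\,\mathbb I\{|u^Tx_j|\le r\}.$$

Divide all weights by $\kappa$, so that each neuron starts at $w=w(0)\sim\mathcal N(0,I)$. Set
$$s=1/(\kappa\sqrt m),\qquad e(t)=y(t)-f(t),\qquad \chi(t)=f(t)-\bar f(t).$$
With $\hat{\mathbb E}$ the average over neurons, training reads
$$w(t+1)=w(t)+as\eta\,G(w(t))e(t),\qquad f_i(t)=s^{-1}\hat{\mathbb E}\,[a\,\sigma(w(t)^Tx_i)].\tag{4}$$

Extend $w(t)$ and $b(t)=s\eta\sum_{j<t}e(j)$ to real times by linear interpolation. Write $G=G(w)$ and $\Delta_{t'}=G(w(t'))-G$. Integrating $\sigma'$ along a step gives $f(t+1)-f(t)=\eta(H+\Xi_t)e(t)$, where
$$\Xi_t=\hat{\mathbb E}[G^TG]-H+\int_t^{t+1}\hat{\mathbb E}\big[G^T\Delta_t+\Delta_{t'}^TG+\Delta_{t'}^T\Delta_t\big]\,dt'.\tag{5}$$
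In particular, $\chi(t+1)=(I-\eta H)\chi(t)+\eta\Xi_te(t)$.

### B.1 Properties of the Gram matrix and the dynamics

**Property 1 (packing).** If $x_i,x_j$ make an angle $\vartheta$, the corresponding $2\times2$ block of $H$ gives
$$\lambda\le\frac{1-\cos\vartheta}2+\frac{\vartheta\cos\vartheta}{2\pi}\le|x_i-x_j|.$$
Let $U$ be a subspace of dimension $q\le3$. The inputs within $\lambda/4$ of $U$ project to $\lambda/2$-separated points within $\lambda/4$ of its unit sphere. Comparing volumes shows that there are at most $C\lambda^{1-q}$ of them. If $q\ge2$, $\mathbf n\in U$ is a unit vector and $p\ge\lambda/4$, then at most $Cp\lambda^{1-q}$ of them satisfy $|\mathbf n^Tx_j|\le p$.

Call $i,j$ *partners* if $\operatorname{dist}(x_j,\mathbb Rx_i)<\lambda/4$. This relation is symmetric, and each index has at most $C$ partners, including itself.

**Property 2 (flips).** We have $\mathbb E|G\alpha|^2=\|\alpha\|_H^2$ and $|G(u)\alpha|\le\|\alpha\|_1\le\sqrt{n/\lambda}\,\|\alpha\|_H$. Also
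$$|(G(u')-G(u))\alpha|\le N_\alpha(u,|u'-u|),\qquad N_\alpha(u',r)\le N_\alpha(u,r+|u'-u|).$$
Let $t'\le t+1$, $M=\max_{t''\le t'}|w(t'')-w|$ and $A\ge s\eta\sum_{j\le t}\operatorname{abs}e(j)$. Summing (4) gives, for every $u$ and every $t''\le t'$,
$$|w(t'')-w-aG(u)b(t'')|\le N_A(u,|u-w|+M).\tag{6}$$

**Property 3 (energy).** Since $\eta\|H\|\le1$, we have $\|(I-\eta H)\alpha\|^2\le\|\alpha\|^2-\eta\|\alpha\|_H^2$. Expanding the square and using the AM–GM inequality,
$$\|(I-\eta H)\alpha+\eta\Xi\beta\|^2\le\|\alpha\|^2-\tfrac\eta2\|\alpha\|_H^2+3\eta\|\Xi\|_*^2\|\beta\|_H^2.\tag{7}$$
The first inequality also gives $\|\alpha\|-\|(I-\eta H)\alpha\|\ge\frac12\eta\sqrt\lambda\,\|\alpha\|_H$. This telescopes to
$$\eta\sum_{j\ge0}\|(I-\eta H)^j\alpha\|_H\le2\|\alpha\|/\sqrt\lambda.\tag{8}$$

### B.2 Additional lemmas

Let $U$ be a subspace of dimension $q\in\{1,2\}$, and let $P$ be the projection onto $U^\perp$. Write $\mathbb E_U$ and $\|\cdot\|_U$ for the expectation and the $L^2$ norm over $u\sim\mathcal N(0,P)$. When $U=\mathbb Rx_i$ we use the subscript $i$. Call $j$ *regular* if $|Px_j|\ge\lambda/4$. At most $C\lambda^{1-q}$ indices are irregular.

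**Lemma 1.** If the functions $\psi_j\in L^2(\mathbb R)$ have Fourier support in $\{|\omega|\ge\Lambda\}$, then
$$\Big\|\sum_{j\text{ regular}}\psi_j(u^Tx_j)\Big\|_U^2\lesssim\lambda^{-q}\sum_j\|\psi_j\|_{L^2(\mathbb R)}^2.$$
The same holds for vector-valued $\psi_j$.

**Lemma 2.** For every $\beta\in\mathbb R^n$:

(a) $\|G(u)\beta\|_U\lesssim\lambda^{-q/2}\|\beta\|_H$.

(b) There is a function $S_\beta$ on $U^\perp$ with $\|S_\beta\|_U\lesssim\lambda^{(1-q)/2}\|\beta\|$ such that $N_\beta(u,r)\le2\Lambda\|\beta\|_1r+S_\beta(u)$ for all $r\ge0$.

The next definition records the few facts about a trajectory that we use. A *profile of size $\rho$* consists of $A\in[0,\infty)^n$, $b\in\mathbb R^n$ and a function $B$ on $\mathbb R^d$ such that, for all $u,u'$ and all $U$ as above,
$$|G(u)b|\le B(u)\le B(u')+N_A(u',|u-u'|),\qquad \|A\|\le\rho,\qquad \|B\|_U\le\rho\lambda^{(1-q)/2}.$$
A point $w^+$ is *admissible* for $(w,a)$ if there is $M\ge|w^+-w|$ such that, for all $u\in\bigcup_ix_i^\perp$,
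$$M\le B(u)+N_A(u,|u-w|+M),\qquad |w^+-w-aG(u)b|\le N_A(u,|u-w|+M).\tag{9}$$
Define
$$D=D(u)=\max\{r\ge0:\ r\le B(u)+N_A(u,2r)\}.$$
The maximum exists because $N_A$ is bounded and nondecreasing in $r$. Note that $D\ge B$.

**Lemma 3.** Fix a profile of size $\rho$ and a measurable admissible choice $w^+(w,a)$. Put $\Delta=G(w^+)-G(w)$ and $\Gamma=\sqrt n\rho/\lambda$.

(a) For every bounded measurable $h:\mathbb R^d\to\mathbb R^d$,
$$|\mathbb E\,h(w)^T\Delta\alpha|\le\sum_i|\alpha_i|\,\mathbb E_i\Big[|h(u)|\,N_A(u,2D)+D\sup_{|z|\le D}|h(u+zx_i)-h(u)|\Big].$$

(b) If $\Gamma\le c/\sqrt L$, then $\|D\|_i\lesssim\rho$. Moreover, for $\|\alpha\|_H,\|\beta\|_H\le1$,
$$|\mathbb E\,(G\beta)^T\Delta\alpha|+\mathbb E|\Delta\alpha|^2\lesssim\Gamma/\sqrt n+\Gamma\min\{1,\Gamma/\lambda\}.$$

(c) If $\Gamma\le c\lambda/\sqrt L$ and $i,j$ are not partners, then $\mathbb P_i(|u^Tx_j|\le2D)\lesssim\rho\lambda^{-3/2}$.

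## C Proofs of the Lemmas

### C.1 Proof of Lemma 1

For regular $j$, the variable $u^Tx_j$ has a bounded density. By approximation we may therefore assume $\hat\psi_j\in L^1$. The left side then equals
$$\frac1{4\pi^2}\sum_{j,l}\iint\hat\psi_j(\omega)\overline{\hat\psi_l(\omega')}\,e^{-|\omega Px_j-\omega'Px_l|^2/2}\,d\omega\,d\omega'.$$
By Schur's test and Plancherel's identity, it suffices to show that for each regular $j$ and each $\omega$,
$$\sum_{l\text{ regular}}\int_{|\omega'|\ge\Lambda}e^{-|\omega Px_j-\omega'Px_l|^2/2}\,d\omega'\lesssim\lambda^{-q}.$$

Let $U'=U+\mathbb Rx_j$. If $\operatorname{dist}(x_l,U')\ge\lambda/4$, the integrand is at most $e^{-\lambda^2\omega'^2/32}$. These indices contribute at most $Cne^{-2L}/\lambda\le C/\lambda$ in total.

Each remaining $l$ contributes at most $\sqrt{2\pi}/|Px_l|$. Apply Property 1 to $U'$ with $\mathbf n=Px_j/|Px_j|$. At most $Cp\lambda^{-q}$ of these indices have $|Px_l|\le p$. Summing over dyadic ranges of $|Px_l|\in[\lambda/4,1]$ gives $CL\lambda^{-q}$.

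The vector-valued case follows coordinate by coordinate. ∎

### C.2 Proof of Lemma 2

(a) In orthonormal coordinates on $U$, let
$$\phi(v)=Z^{-1}\prod_{l=1}^q\frac{\sin(2\Lambda v_l)}{\pi v_l}e^{-v_l^2/2},$$
where $Z\in[1/2,1]$ is chosen so that $\int\phi=1$. For a standard Gaussian $g$ on $U$, we have $\hat\phi(\xi)=Z^{-1}\mathbb P(\xi+g\in[-2\Lambda,2\Lambda]^q)$. Hence $|\hat\phi|\le2$, and $|\nabla\hat\phi(\xi)|\le Ce^{-\Lambda^2/2}$ for $|\xi|\le\Lambda$. Also $\|\phi\|_{L^1}\lesssim1$. Decompose
$$G(u)\beta=\int_U\phi(v)G(u+v)\beta\,dv+\sum_j\beta_jx_j\psi_j(u^Tx_j),$$
where $\psi_j(z)=\int\phi(v)\big[\mathbb I\{z\ge0\}-\mathbb I\{z+v^Tx_j\ge0\}\big]dv$.

By Cauchy–Schwarz against the Gaussian density on $U$, the first term has squared norm at most
$$C\|\beta\|_H^2\int\phi(v)^2e^{|v|^2/2}dv\le C\Lambda^q\|\beta\|_H^2.$$

In the second term, the irregular indices contribute $\lesssim\lambda^{(1-q)/2}\|\beta\|$, because $|\psi_j|\le\|\phi\|_{L^1}$. For regular $j$ we use
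$$\hat\psi_j(\omega)=\frac{1-\hat\phi(\omega(I-P)x_j)}{\mathrm i\omega}.$$
The part of $\psi_j$ with frequencies $|\omega|\le\Lambda$ is bounded pointwise by $C\Lambda e^{-\Lambda^2/2}\le C/n$. The rest has squared $L^2$ norm at most $C/\Lambda$. By Lemma 1, the regular indices also contribute $\lesssim\lambda^{(1-q)/2}\|\beta\|$. This is at most $\lambda^{-q/2}\|\beta\|_H$.

(b) For $r\ge\lambda$ the bound is trivial, since $\Lambda r\ge1$. For $r_l=2^{-l}\lambda$, split the indicator of $[-r_l,r_l]$ at frequency $\Lambda$. The low part is bounded pointwise by $\Lambda r_l$. The high part $\psi^{(l)}$ has squared $L^2$ norm at most $2r_l$. Set
$$S_\beta(u)=\sum_{j\text{ irregular}}|\beta_j|+\sum_{l\ge0}\Big|\sum_{j\text{ regular}}|\beta_j|\,\psi^{(l)}(u^Tx_j)\Big|.$$
Rounding $r$ up to the nearest $r_l$ gives the pointwise bound for $r>0$. The case $r=0$ follows by monotonicity. By Lemma 1, the $l$-th term has norm $\lesssim(\lambda^{-q}r_l)^{1/2}\|\beta\|$, and these bounds sum geometrically. ∎

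### C.3 Proof of Lemma 3

**Reflection.** Fix $i$ and write $w=u+zx_i$ with $u\perp x_i$. Let $p=x_i^TG(u)b$, so that $|p|\le D$. Compare the true flip with its first-order approximation:
$$J_i=\mathbb I\{x_i^Tw^+\ge0\}-\mathbb I\{z\ge0\},\qquad J_i^0=\mathbb I\{z+ap\ge0\}-\mathbb I\{z\ge0\}.$$
The symmetry $(z,a)\mapsto(-z,-a)$ gives $\mathbb E[J_i^0\mid u]=0$.

If either flip is nonzero, then $|z|\le D$ and $M\le D$. Indeed, when $|z|\le M$, the first part of (9) gives $M\le D$. When $|z|>M$, we have $J_i=0$, so $J_i^0\ne0$ and $M<|z|\le|p|\le D$.

By the second part of (9), $J_i\ne J_i^0$ therefore forces $|z+ap|\le N_A(u,2D)$. The density of $z$ is at most $1/2$, so
$$|\mathbb E[J_i\mid u]|\le N_A(u,2D),\qquad \mathbb P(J_i\ne0\mid u)\le D.$$
Now $\Delta\alpha=\sum_i\alpha_ix_iJ_i$. Writing $h(w)=h(u)+(h(w)-h(u))$ in the $i$-th term proves (a).

**One hyperplane.** Define
$$I(\alpha,\beta)=\sum_i|\alpha_i|\,\mathbb E_i\big[|G(u)\beta|\,N_A(u,2D)+D\,N_\beta(u,2D)\big].$$
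Part (a) gives $|\mathbb E(G\beta)^T\Delta\alpha|\le I(\alpha,\beta)$. When $J_i\ne0$, we have $|\Delta\alpha|\le N_\alpha(w,M)\le N_\alpha(u,2D)$. Hence
$$\mathbb E|\Delta\alpha|^2\le\sum_i|\alpha_i|\,\mathbb E\big[|J_i|\,|\Delta\alpha|\big]\le I(\alpha,\alpha).$$
It remains to bound $I$.

Since $\Lambda\|A\|_1\le8\sqrt L\,\Gamma$ is small, Lemma 2(b) gives $D\le B+D/2+S_A$. Thus $\|D\|_i\lesssim\rho$. A second application gives, for any vector $\beta'$,
$$\|N_{\beta'}(u,2D)\|_i\lesssim(\Lambda\sqrt n\rho+1)\|\beta'\|\lesssim\|\beta'\|.$$
With Lemma 2(a) and Cauchy–Schwarz, we get $I\lesssim\|\alpha\|_1\rho\lambda^{-1/2}\le\Gamma$. This proves (b) unless $\Gamma\le c\lambda/\sqrt L$, which we now assume.

**Two hyperplanes.** Expand $N_A$ and $N_\beta$ in $I$ as sums over $j$ of indicators of the events $\mathcal E_j=\{|u^Tx_j|\le2D\}$. For partners, bound the indicator by one. These pairs contribute
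$$\lesssim\|\alpha\|\|A\|\lambda^{-1/2}+\|\alpha\|\|\beta\|\rho\lesssim\rho/\lambda=\Gamma/\sqrt n.$$

For other pairs, let $U=\operatorname{span}(x_i,x_j)$. Write $u=u'+z'\mathbf n$, where $u'\perp U$ and $\mathbf n\in U$ is a unit vector orthogonal to $x_i$. Since $|\mathbf n^Tx_j|\ge\lambda/4$, the event $\mathcal E_j$ implies $|z'|\le8D/\lambda$. On this event,
$$D\le B(u')+2N_A(u',9D/\lambda)\le B(u')+D/2+2S_A(u').$$
So $D\le D^*(u'):=2B(u')+4S_A(u')$ on $\mathcal E_j$. It follows that
$$\mathbb P_i(\mathcal E_j\mid u')\le8D^*/\lambda,\qquad \|D^*\|_U\lesssim\rho\lambda^{-1/2}.$$
This proves (c), and it gives $\mathbb E_i[D\,\mathbb I_{\mathcal E_j}]\lesssim\rho^2\lambda^{-2}$.

On $\mathcal E_j$ we also have $|G(u)\beta|\le|G(u')\beta|+N_\beta(u',8D^*/\lambda)$. By Lemma 2, the right side has $\|\cdot\|_U$ norm
$$\lesssim\lambda^{-1}+(\Gamma/\lambda+1)\lambda^{-1/2}\|\beta\|\lesssim\lambda^{-1}.$$
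Hence $\mathbb E_i[|G(u)\beta|\,\mathbb I_{\mathcal E_j}]\lesssim\rho\lambda^{-5/2}$. The non-partner pairs contribute
$$\lesssim\|\alpha\|_1\big(\|A\|_1\rho\lambda^{-5/2}+\|\beta\|_1\rho^2\lambda^{-2}\big)\lesssim n\rho^2/\lambda^3=\Gamma^2/\lambda.\qquad∎$$

## D Proof of Theorem 1

Put
$$\gamma=sn/\lambda^2,\qquad \zeta_0=\gamma/\sqrt n+\gamma\min\{1,\gamma/\lambda\}.$$
Either alternative in (1) gives $\gamma\le\sqrt n\,\zeta_0\le2\epsilon L^{-C_0/2}$. We choose absolute constants $C_1$, then $C_2$, then $C_0$, each sufficiently large.

**Step 1: a finite family of profiles.** Consider the following parameters:

- vectors $p_1,p_2$ from a $1$-net of the ball of radius $L^{C_1}\sqrt n$ in $\mathbb R^n$;
- a vector $z$ of positive integers with $\|z\|\le L^{C_1}\sqrt n/\lambda$;
- a vector $b$ such that $b/s$ lies in an $n^{-1/2}$-net of the ball of radius $L^{C_1}\sqrt n/\lambda$.

There are at most $e^{CnL}$ choices. Let $\mathcal C$ be the list of vectors $s\eta(I-\eta H)^jp_l$ for $j\ge0$ and $l=1,2$. Set
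$$A=sz+\sum_{\beta\in\mathcal C}\operatorname{abs}\beta,\qquad B(u)=\sum_{\beta\in\mathcal C}|G(u)\beta|+L^{C_1}s\sqrt n/\lambda.$$
Keep only the choices for which $|G(u)b|\le B(u)$ everywhere and every $(w,a)$ has an admissible point. Call this deterministic family $\mathcal P$. By Property 2, (8) and Lemma 2(a), its members are profiles of size $\rho\lesssim s\sqrt n/\lambda$. Thus $\Gamma\lesssim\gamma$.

**Step 2: concentration.** Fix a profile in $\mathcal P$, and fix $\alpha,\beta$ in a symmetric $1/4$-net of the $H$-unit sphere. Define
$$Z_1(w,a)=\max_{w^+}\,(G\beta)^T\Delta\alpha,\qquad Z_2(w,a)=\max_{w^+}|\Delta\alpha|^2,$$
where $w^+$ ranges over admissible points. Admissibility is a semialgebraic condition and $G$ takes finitely many values, so measurable maximizers exist.

Lemma 3(b) gives $\mathbb EZ_l\lesssim\zeta_0$ for $l=1,2$. Also $|Z_l|\le n/\lambda$ and $Z_l^2\le(n/\lambda)Z_2$. Apply Bernstein's inequality with a union bound over the $e^{CnL}$ choices. With probability $1-\delta/3$, all of them satisfy
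$$\hat{\mathbb E}Z_l\lesssim\zeta_0+\sqrt{\zeta_0\frac{n^2}{\lambda m}}+\frac{n^2}{\lambda m}\lesssim\zeta_0.$$
The last step uses $1/m\le s^2$. Passing from the net to the sphere, we obtain
$$\|\hat{\mathbb E}\,G^T\Delta\|_*+\|\hat{\mathbb E}\,\Delta^T\Delta\|_*\lesssim\zeta_0\tag{10}$$
whenever all neurons are at admissible points for a common profile in $\mathcal P$.

The matrices $H^{-1/2}G^TGH^{-1/2}$ are positive semidefinite, with mean $I$ and norm at most $n/\lambda$. By the matrix Chernoff inequality (Tropp, 2012), with probability $1-\delta/3$,
$$\|\hat{\mathbb E}[G^TG]-H\|_*\le C\sqrt{nL/(\lambda m)}\lesssim\zeta_0.\tag{11}$$

Each $f_i(0)/\kappa$ is $1$-sub-Gaussian, so Jensen's inequality gives $\mathbb E\exp(\|f(0)\|^2/(4n\kappa^2))\le\sqrt2$. With probability $1-\delta/3$,
$$\|f(0)\|\le2\kappa\sqrt{n\log(5/\delta)}.\tag{12}$$
These three events do not depend on the labels or on $k$. We work on their intersection.

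**Step 3: induction.** Let $\zeta=L^{C_2}\zeta_0\le1/4$, and suppose $\|\Xi_j\|_*\le\zeta$ for all $j<t$. For these $j$, (7) gives
$$\|y(j)-f(j+1)\|^2\le\|e(j)\|^2-\tfrac\eta4\|e(j)\|_H^2.$$
The label switch increases the residual norm by at most $2\sqrt n$. Let $j^*$ be the number of steps since the start of the phase containing $j$. Then
$$\|e(j)\|\lesssim\sqrt n\exp(-\eta\lambda j^*/8)\quad(j\le t),\qquad \eta\sum_{j<t}\|e(j)\|_H^2\lesssim n.$$
Applying (7) to the recursion for $\chi$ gives $\|\chi(j)\|\lesssim\zeta\sqrt n$. For large $C_0$, therefore,
$$\|\chi(j)\|\le\epsilon/2\qquad(j\le t).\tag{13}$$

Round $y-f(0)$ and $\tilde y-\bar f(k)$ to net points $p_1$ and $p_2$. For $j$ in phase $l$, let $\hat e(j)=(I-\eta H)^{j^*}p_l$. By (13), $\|e(j)-\hat e(j)\|\le2$. This difference also obeys the exponential bound above. Together these give
$$\eta\sum_{j\le t}\|e(j)-\hat e(j)\|\lesssim1/\lambda,$$
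with constants independent of $C_0,C_1,C_2$. So for large $C_1$,
$$|G(u)b(t'')|+s\le B(u)\qquad\text{for all }u\text{ and all }t''\le t+1.\tag{14}$$

Fix $t'\in[t,t+1]$. Take $z_i=1+\lceil\eta\sum_{j\le t}|e_i(j)|\rceil$, and let $b$ be the rounding of $b(t')$. Rounding changes $G(u)b(t')$ by at most $s$. The extra $1$ in $z_i$ adds at least $s$ to $N_A(u,\cdot)$ when $u\in x_i^\perp$.

Hence (6) and (14) show that $w(t')$ is admissible. This holds for every starting pair $(w,a)$ driven by the residuals $e(0),\dots,e(t)$, so the profile belongs to $\mathcal P$.

Insert (10) and (11) into (5), using Cauchy–Schwarz for the last term. This gives $\|\Xi_t\|_*\le\zeta$ for large $C_2$ and closes the induction. Thus (13) holds at all times, which is (2).

Finally, starting the kernel recursion at $0$ instead of $f(0)$ changes it by at most $\|f(0)\|$. Under the extra condition on $\kappa$, this is at most $\epsilon/2$ by (12). The recursion started at $0$ differs from $\tilde y$ at time $k+\tilde k$ by
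$$(I-\eta H)^{\tilde k}\big[y-\tilde y-(I-\eta H)^ky\big].$$
The norm of this vector is the square root in (3). ∎

## E Proof of Theorem 2

The limit $m\to\infty$ is the recursion (4) with $\mathbb E$ in place of $\hat{\mathbb E}$, so $f(0)=0$. To justify this, note that each step is a translation on each of finitely many cells. Hence $w(t)$ has a density in the limiting recursion and almost surely avoids the hyperplanes. For almost every $w$, the point $w(t)$ is therefore continuous in the preceding residuals at their limiting values. The law of large numbers, dominated convergence and induction on $t$ give convergence in probability.

We work in this limit. Equation (5) becomes
$$y^T\Xi_ty=\int_t^{t+1}\mathbb E\big[(G(w(t'))y)^TG(w(t))y-|Gy|^2\big]\,dt'.\tag{15}$$
Below, $\mathbf e_i$ are standard basis vectors and $\Psi$ is the standard normal distribution function.

### E.1 Part (a)

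Take $x_i=\sqrt{1-\tau^2}\,\mathbf e_0+\tau\mathbf e_i$, with equally many labels $+1$ and $-1$. For a suitable $\tau\in(0,1/2]$,
$$H=\lambda I+(\tfrac12-\lambda)\mathbf 1\mathbf 1^T.$$
Permuting within classes is a symmetry of the dynamics. So is swapping the classes while replacing $a$ by $-a$. Hence $e(t)=c_ty$, where
$$c_{t+1}=(1-\eta\lambda-\eta\,y^T\Xi_ty/n)\,c_t.$$
Write $b(t')=h(t')y$. Let $T=\lceil1/(\eta\lambda)\rceil$, and let $s\to0$ with everything else fixed. Up to time $T$, neurons move by $O(s)$. So $c_t=(1-\eta\lambda)^t+O(s)\ge c$, and $\int_t^{t+1}h\ge cs\eta(t+1)$.

Only neurons starting within $O(s)$ of a hyperplane contribute to (15). Those near two hyperplanes contribute $O(s^2)$. Consider $w=u+zx_i$ near $x_i^\perp$ alone. Only the $x_i$-component of $Gy$ changes across this hyperplane. It equals
$$p=(1-\tau^2)\sum_{j\ne i}y_j\,\mathbb I\{u^Tx_j\ge0\}$$
on the negative side and $q=p+y_i$ on the positive side.

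Suppose $p,q>0$. By time $t'$, the neurons with $a=1$ that have crossed come from an interval of $z$ of length $ph(t')$. Those with $a=-1$ cross the other way, from an interval of length $qh(t')$. Integrating the bracket in (15) over $z$ and summing over $a$ gives
$$(q^2-p^2)(p-q)h(t)+\big[(pq-p^2)p+(pq-q^2)q\big]\big(h(t')-h(t)\big)=-|p+q|\,h(t').$$
The case $p,q<0$ gives the same final value. If $pq\le0$, then $|p|,|q|\le1$ and the sum is at most $Ch(t')$. In all cases it is at most $(C-2|p|)h(t')$. The density of $z$ on the relevant interval is $(2\pi)^{-1/2}+O(s^2)$.

Under $\mathbb E_i$ we have $u_0\sim\mathcal N(0,\tau^2)$. Given $u_0$, the indicators in $p$ are independent with mean $\Psi(\sqrt{1-\tau^2}\,u_0/\tau)$. Their variances are bounded below when $|u_0|\le\tau$. Hence $\mathbb E_i|p|\ge c\sqrt n$.

Summing over $i$ gives $y^T\Xi_ty\le-cn^{3/2}s\eta(t+1)$ for $n\ge n_0$ and small $s$. Therefore
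$$c_T-(1-\eta\lambda)^T\ge c\sqrt n\,s(\eta T)^2\ge c\sqrt n\,s/\lambda^2.$$
Multiplying by $\|y\|=\sqrt n$ proves (a). ∎

### E.2 Part (b)

Fix an integer $\ell\ge200$ with $96/\ell<\omega$. Constants may now depend on $\ell$. We take $\delta=1/2$ in the definition of $L$.

**Step 1: a localized field.** For $Y\in C_c^\infty(0,\infty)$, define a smooth radial field on $\mathbb R^\ell$:
$$v(p)=\int Y(|\xi|)\,\xi\,\Psi(p^T\xi)\,d\xi=\varphi(|p|)\frac p{|p|},$$
$$\varphi(t)=c_\ell\int_0^\infty Y(r)r^\ell\int_{-1}^1x\,\Psi(trx)(1-x^2)^{(\ell-3)/2}\,dx\,dr.$$
Write $x\Psi(trx)=\sigma(x)-|x|\Psi(-tr|x|)$ and Taylor expand the weight at $x=0$. This gives a termwise differentiable asymptotic expansion of the inner integral in nonnegative powers of $1/(tr)$. We require
$$\int Y(r)r^j\,dr=0\qquad(0\le j\le\ell).$$
Then $v$ and its derivatives are $O((1+|p|)^{-\ell-1})$.

We claim that $Y$ can also be chosen with
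$$Q:=\int(\operatorname{div}v)\,v^T\nabla|v|^2\,dp>0.$$
Put $\psi(x)=e^{(\ell-2)x/4}\varphi(e^x)$. In polar coordinates, integration by parts shows that $Q$ is a positive multiple of
$$\int_{\mathbb R}\Big[\big((\psi^2)'\big)^2-\tfrac14(\ell-2)(3\ell-2)\,\psi^4\Big]dx.$$
This functional is continuous on the Sobolev space $W^{1,2}(\mathbb R)$ and is positive on rapidly oscillating bumps.

Start from a $Y$ that satisfies the moment conditions and has $\int Y(r)r^{\ell+1}dr\ne0$. Then $\varphi'(0)\ne0$, so $\psi\not\equiv0$. Since $\psi$ decays exponentially, $\hat\psi$ is analytic and nonzero almost everywhere. By Plancherel's identity, the translates of $\psi$ span a dense subspace of $W^{1,2}$ (Wiener's argument).

Dilating $Y$ preserves the moment conditions and translates $\psi$, up to a scalar. So a finite combination of dilates has $Q>0$. Fix such a $Y$, scaled so that $(1+r)|Y(r)|\le1$.

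**Step 2: the dataset.** Let $\tau\to0$ and $\bar n=\tau^{-\ell-6}$. Let $\xi_1,\dots,\xi_n$ be the points of $\bar n^{-1/\ell}\mathbb Z^\ell$ in a fixed annulus containing the support of $Y(|\cdot|)$. Set
$$r_i=\sqrt{|\xi_i|^2+\tau^2},\qquad x_i=(\xi_i,\tau\mathbf e_i)/r_i\in\mathbb R^{\ell+n},\qquad y_i=r_iY(|\xi_i|).$$
Then $n\asymp\bar n$ and $\|y\|\asymp\sqrt n$. Since $H\succeq(\mathbb EG)^T\mathbb EG=\frac14(x_i^Tx_j)_{ij}$, we have $\lambda\ge c\tau^2$ and $\|H\|\ge cn$.

A prime on a vector denotes its first $\ell$ coordinates, and we write $w=(w',g)$. Define
$$V(w)=G(w)y/\bar n,\qquad \bar V(w)=(v(w'/\tau),0),\qquad \nu=V-\bar V.$$
The conditional mean $\mathbb E_gV'$ is a Riemann sum for $v(w'/\tau)$ with mesh $\tau^{1+6/\ell}$. By Poisson summation,
$$\mathbb E_g\,\nu(w)'=O(n^{-10})\qquad\text{for }|w'|\le3\log n.\tag{16}$$

Also $\mathbb E|\bar V|\le C\tau^\ell$. The activations are independent given $w'$, so $|(Hy)_i|\le C\bar n\,\mathbb E|\bar V|+C\le C\tau^{-6}$. Hence
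$$\|Hy\|\le C\tau^{-6}\sqrt n,\qquad \|y\|_H\le C\tau^{-3}\sqrt n.$$

Choose
$$s^{-2}=\tau^{96}n^{5/2}/\epsilon,\qquad T=\lceil\tau^{34}/\eta\rceil,\qquad \theta=\tau^{28},\qquad R_t=s\bar n\eta t,\qquad R=R_T.$$
Since $\eta\le C/n$, we have $T\to\infty$ and $\eta T\asymp\tau^{34}$. Moreover,
$$R^2\asymp\epsilon\,\tau^{-28}/\sqrt n,\qquad n^{-1/2}\le R\le\tau^{37}.$$
The required bounds on $\lambda$ and $s$ hold for small $\tau$. All estimates below are uniform in $\eta$, $\epsilon$ and $t<T$.

**Step 3: reduction to one quadratic form.** Let $\zeta=\tau^{-15}R^2\le\theta$. We show by induction that $\|\Xi_t\|_*\le\zeta$ for $t<T$.

For $j\le T$, the kernel residual $\bar e(j)=(I-\eta H)^jy$ satisfies
$$\|\bar e(j)-y\|\le\eta T\|Hy\|\le C\theta\sqrt n,\qquad \|\bar e(j)-y\|_H^2\le\eta T\|Hy\|^2\le C\theta\tau^{-6}n.$$
Assume the claim before time $t$. Apply (7) to $\chi$, using $\|e(j)\|_H\le\|y\|_H+\|\chi(j)\|_H$, to get
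$$\|\chi(t)\|^2+\eta\sum_{j\le t}\|\chi(j)\|_H^2\le C\zeta^2\theta n.\tag{17}$$
Since $e=\bar e-\chi$, it follows that
$$\|e(t)-y\|\le C\theta\sqrt n,\qquad \eta\sum_{j\le t}\|e(j)-y\|_H\le C\eta T\tau^{-3}\sqrt{\theta n}.\tag{18}$$

For $t'\in[t,t+1]$, (6) shows that $w(t')$ is admissible for the profile
$$A=s\eta\sum_{j\le t}\operatorname{abs}e(j),\qquad B(u)=s\eta\sum_{j\le t}|G(u)e(j)|,\qquad b=b(t').$$
Here $\|A\|_1\le CR$, so all displacements and $D$ are at most $CR$. By Lemma 2(a) and (18), the size is $\rho\lesssim\tau^{-4}R/\sqrt n$. Thus $\Gamma\lesssim\tau^{-6}R$, and Lemma 3(b) gives $\|\Xi_t\|_*\lesssim\tau^{-14}R^2$. This closes the induction.

Now use the identities
$$\|\bar e(T)\|^2-\|e(T)\|^2=2\bar e(T)^T\chi(T)-\|\chi(T)\|^2,\qquad \chi(T)=\eta\sum_{t<T}\big(\Xi_te(t)-H\chi(t)\big).$$
By (17) and (18), replacing $\bar e(T)$ and $e(t)$ by $y$ and dropping the terms $H\chi(t)$ and $\|\chi(T)\|^2$ costs $O(\zeta\theta^{3/2}n)$. Therefore
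$$\|\bar e(T)\|^2-\|e(T)\|^2=2\eta\sum_{t<T}y^T\Xi_ty+O(\tau^{27}R^2n).\tag{19}$$

**Step 4: the fluctuation $\nu$.** Call a point $p$ *near* $w$ if $|p'|\le3\log n$ and $|p_{\ell+j}-g_j|\le A_j$ for all but at most one $j$. Outside an event of probability $O(n^{-10})$, we have $|w'|\le\log n$ and $\max_i|w^Tx_i|\le\log n$, and all $p,\tilde p$ near $w$ satisfy
$$|\nu(p)|\lesssim n^{-1/2},\qquad |\nu(p)-\nu(\tilde p)|\lesssim\sqrt{\frac{|p'-\tilde p'|}{n\tau}}+\frac1n.\tag{20}$$

To prove this, first take $p',\tilde p'$ in an $n^{-2}$-net, with last coordinates equal to $g$. The activations differ at the two points independently over $j$, each with probability at most $C|p'-\tilde p'|/\tau$. Bernstein's inequality and (16) give (20) for the first $\ell$ coordinates.

The remaining coordinates of $\nu$ have norm at most $Cn^{-1/2}$. Their increment is at most $C/n$ times the square root of the number of differing activations, so they also satisfy (20).

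Finally, at each net point only $\lesssim1$ indices have $|p'^T\xi_j/\tau+g_j|\le A_j+1/n$, because $\|A\|_1\le1$. This extends (20) to all near points. The exceptional event is negligible below, since $V$ and $\bar V$ are bounded.

**Step 5: the second-order term.** Put
$$\Sigma=R^2\tau^{\ell-2}\asymp\tau^{-8}R^2/n,\qquad \mathcal L=\bar V^T\nabla.$$
Fix $t'\in[t,t+1]$, and write $\Delta F=F(w(t'))-F(w)$ for any function $F$. We prove three estimates.

*(i) $\Delta V=aR_t\mathcal L\bar V+o(\sqrt\Sigma)$ in $L^2$.*

By (4), (18) and (20), $\Delta w=aR_t\bar V+o(R)$. Since $R=o(\tau)$, Taylor's formula gives
$$\Delta\bar V=aR_t\mathcal L\bar V+o(R/\tau)\,(1+|w'|/\tau)^{-\ell-1}.$$
This error has $L^2$ norm $o(\sqrt\Sigma)$. By (6) with $u=w$ and the bound $R\ge n^{-1/2}$,
$$\mathbb E|\Delta w|\le\|b\|_H+\mathbb EN_A(w,CR)\le C\tau^{-3}R^2.$$
So (20) gives $\mathbb E|\Delta\nu|^2\lesssim\tau^{-4}R^2/n$, which is $o(\Sigma)$. This proves (i). The Taylor expansion and (20) also give the pointwise estimate $\Delta V=aR_t\mathcal L\bar V+o(R/\tau)$.

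*(ii) $\mathbb E\,\nu^T\Delta V=o(\Sigma)$.*

Apply Lemma 3(a) with $h=\nu$ and $\alpha=y/\bar n$. The points $u+zx_i$ occurring there are near $w$. Split $N_A$ into partners and non-partners. By (20) and Lemma 3(b,c),
$$|\mathbb E\,\nu^T\Delta V|\lesssim\frac1{\sqrt n}\Big(\frac\rho{\sqrt n}+R\rho\lambda^{-3/2}\Big)+\frac{\rho^{3/2}}{\sqrt{n\tau}}+\frac\rho n\lesssim\frac{\tau^{-7}R^2}n,$$
which is $o(\Sigma)$.

*(iii) $\mathbb E\,\bar V^T\Delta V=\frac12R_t^2\,\mathbb E\,\bar V^T\mathcal L^2\bar V+o(\Sigma)$.*

Since $\mathbb E|\bar V|\le C\tau^\ell$, it suffices to compute $\mathbb E_{g,a}(\Delta V)'$ within $o(R^2/\tau^2)$.

Let $\tilde A=s\eta\sum_{j\le t}\operatorname{abs}(e(j)-y)$, so that $\|\tilde A\|_1\le C\theta R$. Insert the pointwise estimate from (i), at each earlier step, into (4). This gives
$$\Delta w=aG(w)b+\tfrac12R_t^2\mathcal L\bar V+o(R^2/\tau)+O(N_{\tilde A}(w,CR)).$$
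The last term has $g$-mean $O(\theta R^2/\tau)$. Expand $\bar V$ to second order, using $\Delta w=aR_t\bar V+o(R)$ in the quadratic term. The term $aG(w)b$ vanishes on averaging over $a$, so
$$\mathbb E_{g,a}\Delta\bar V=\tfrac12R_t^2\mathcal L^2\bar V+o(R^2/\tau^2).$$

For $\Delta\nu$, let $\bar w=(w'+a\,\mathbb E_g(G(w)b)',\,g)$. Its first block does not depend on $g$. By (16), both $\nu(w)'$ and $\nu(\bar w)'$ have negligible $g$-mean. By (6) and conditional independence of the activations,
$$\mathbb E_g|w(t')'-\bar w'|\le\|b\|+CR^2/\tau\le CR^2/\tau.$$
Then (20) and Jensen's inequality give
$$\mathbb E_g|\nu(w(t'))-\nu(\bar w)|\lesssim\frac R{\tau\sqrt n}+\frac1n\lesssim\frac{R^2}\tau,$$
which is $o(R^2/\tau^2)$. This proves (iii).

**Step 6: conclusion.** Substituting (i)–(iii) into (15),
$$\frac{y^T\Xi_ty}{\bar n^2}=R_t^2\,\mathbb E\big[\bar V^T\mathcal L^2\bar V+|\mathcal L\bar V|^2\big]+o(\Sigma)=\frac{R_t^2}2\,\mathbb E\,\mathcal L^2|\bar V|^2+o(\Sigma).$$
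Rescale $w'=\tau p$. Dominated convergence and one integration by parts give
$$\mathbb E\,\mathcal L^2|\bar V|^2=-(2\pi)^{-\ell/2}\tau^{\ell-2}(Q+o(1)).$$
Since $Q>0$, the main term in (19) is at most $-c\tau^{26}R^2n$, which dominates the error there. Both residual norms are $O(\sqrt n)$, so
$$\|e(T)\|-\|\bar e(T)\|\ge c\tau^{26}R^2\sqrt n\ge c\epsilon/\tau^2>\epsilon$$
for small $\tau$. ∎
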